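# Large Player Games with Large Buffers: How Many Users Does the Invariant Equilibrium Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical users, each with a fading channel and a buffer of size $Q$, whose common receiver treats interference as noise. Narayanan and Theagarajan showed that one fixed policy is a Nash equilibrium for all $N$ beyond a threshold $N^*$, and their simulations gave $N^*\le4$. We construct a fixed three-level channel, with fixed power and queue constraints, for which $N^*=3(5/2)^Q+O(1)$. For fixed alphabets and rational data with a fixed denominator, the growth is at most exponential.

We then study i.i.d. fading with at least three levels, one of them zero, under slack constraints and Bernoulli arrivals of intermediate rate (finitely many rates excepted). Here $N^*$ is governed by a rotation of the circle. For all but countably many rates, it is at least linear in $Q$ infinitely often. For rational data it is bounded, or unbounded but polynomial, or exponential along an arithmetic progression. For two explicit channels, the larger growth exponent is the irrationality exponent of $\log_23$ minus one.

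## I. Introduction

A distributed power control rule is most useful when a transmitter can compute it alone and keep it as other transmitters come and go. Nash equilibria seldom have this property, since they usually change with the set of players.

Altman et al. [3] modeled uplink power and admission control with finite buffers as a constrained stochastic game. Narayanan and Sharma [4] related such games to strategic form and potential games. Narayanan and Theagarajan [1], [2] showed that the buffered game has an infinitely invariant Nash equilibrium (IINE), a notion that [1] takes from earlier work on saturated users. Each user maximizes the signed moments of its received power in lexicographic order, and the resulting policies form an equilibrium for all $N\ge N^*$. The proof in [1] gives no estimate of $N^*$. Its simulations, with $Q\le3$ and at most four users, report values from 1 to 4.

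The construction resembles Blackwell and sensitive discount optimality [5], [6], with $1/N$ in place of the interest rate. Grand-Clément and Petrik [7] bounded the corresponding discount threshold for rational data, and Allamigeon et al. [8] give recent upper and lower bounds. Those results concern general Markov decision processes and a different threshold. We know of no earlier result on how $N^*$ depends on the buffer size.

We show that the theorem of [1] cannot be made uniform in $Q$. The threshold can be exponential in $Q$ (Theorem 4), and for rational data this is the worst case (Theorem 5). Unbounded thresholds are also typical in the i.i.d. Bernoulli setting of the abstract. There we find the order of $N^*$ for every large $Q$ (Theorems 6–8).

The lower bounds rest on a formula for $N^*$ under slack constraints, which allows Markov fading and batch arrivals (Theorem 3). It combines two known ideas. The first is the threshold recursion of Derman, Lieberman and Ross [9], relatives of which appear in energy harvesting [10]. The second is Pratt's approximation of the risk premium [11]. Holding a packet for a better channel is a gamble, and a user among $N$ users has risk aversion of order $1/N$. A large buffer can make one such gamble almost fair.

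*Notations:* We write $\operatorname{med}$ for the median of three numbers and $\|x\|$ for the distance from $x$ to the nearest integer. We put $\langle x\rangle=x-\lceil x\rceil+1\in(0,1]$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants for all large $Q$. The letters $C$ and $\kappa$ denote positive constants independent of $Q$ and $N$.

## II. System model

We use the model of [1] with identical, independent users. The channel gain $h[n]$ is an irreducible Markov chain on a finite set $\mathcal H\subset[0,1]$, with transition matrix $P$ and stationary law $\pi$. The power $p[n]$ lies in a finite set $\mathcal P\subset[0,1]$ containing $0$. After rescaling the noise variance $N_0>0$, both sets contain $1$.

The arrivals $w[n]$ are i.i.d. with probabilities $F(0),F(1),\dots$ and are independent of the fading. With admission decision $c[n]\in\{0,1\}$ and buffer size $Q\ge1$, the queue satisfies
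$$q[n+1]=\min\big([q[n]+c[n]w[n]-1_{\{p[n]>0\}}]^+,\,Q\big).\tag{1}$$
A user observes its state $(h,q)$ and chooses $(c,p)$. Its received power is $X=hp1_{\{q>0\}}$. Let $M$ be the number of distinct products $hp$.

## III. Problem Formulation

A policy is identified with its occupation measure, which is a probability distribution on state-action pairs satisfying the balance equations. The polytope $\mathcal Z$ of feasible policies is defined by the further constraints $\mathbb E_zp\le\overline P$ and $\mathbb E_zq\le\overline Q$.

User $i$ maximizes $\mathbb E\log_2(1+X_i/I)$, where $I=N_0+\sum_{j\ne i}X_j$. Its best responses are therefore the maximizers over $\mathcal Z$ of $\mathbb E_zu(X)$, where
$$u(x)=\mathbb E\ln(1+x/I).\tag{2}$$
We call $s=\mathbb EI$ the *load*.

Let $l^k(z)=(-1)^{k+1}\mathbb E_zX^k$. As in the proofs of [1], the moments include the factor $1_{\{q>0\}}$. Let $\mathcal S$ be the face of $\mathcal Z$ on which $(l^1,l^2,\dots)$ is lexicographically largest. The first $M$ moments determine the law of $X$, so all members of $\mathcal S$ give the same law. Theorem 7 of [1] states that $\mathcal S$ is the set of IINE policies, provided some feasible policy has $l^1>0$.

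**Definition 1 (Invariance threshold).** $N^*=N^*(Q)$ is the least positive integer such that, for every $N\ge N^*$, the profiles in $\mathcal S^N$ are Nash equilibria of the $N$-user game.

## IV. Computation of the threshold

Except in Theorem 5, we assume from now on that
$$0\in\mathcal H,\qquad F(0)>0,\qquad F(1)>0.\tag{3}$$

Given $(h,j)$, let $h'\sim P(h,\cdot)$ and $w\sim F$ be independent, and put $j'=j+w$. Consider the equations
$$D(h,j)=\mathbb E\Big[1_{\{j'\le Q\}}\operatorname{med}\big(D(h',j'),\,h',\,D(h',j'-1)\big)\Big],\qquad 1\le j\le Q,\tag{4}$$
with $D(h,0)=1$. The right side is a continuous monotone map, and it preserves the arrays with $1\ge D(h,1)\ge\dots\ge D(h,Q)\ge0$. Iteration from zero therefore converges to a solution $D$ of this form.

Let $\sigma$ be the policy that always admits, transmits at power $1$ if $q\ge1$ and $h\ge D(h,q)$, and is otherwise silent. A *hold state* is a pair $(h,j)$ with $j\ge1$ and $h<D(h,j)$.

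The chain of $\sigma$ is irreducible (Lemma 1). Let $z^*$ be its occupation measure and put $\mu=\mathbb E_{z^*}X$. We call the constraints *slack* if $z^*$ satisfies both strictly. This always holds when $\overline P=1$ and $\overline Q=Q$.

**Definition 2 (Marginal packet).** Start a walk at $(h,j)$, where $1\le j\le Q$. At each step draw $(h',j')$ as above and proceed as follows.

1. If $j'>Q$, stop with value $0$.
2. If $\sigma$ holds at $(h',j')$, move to $(h',j')$.
3. If $\sigma$ transmits at both $(h',j')$ and $(h',j'-1)$, move to $(h',j'-1)$.
4. Otherwise, stop with value $h'$.

The final value is denoted by $Y_{h,j}$.

The walk follows two queues that differ by one packet. Its value is the gain at which the extra packet is sent, or zero if that packet is lost.

**Theorem 3 (Formula for the threshold).** *Assume (3) and slack constraints. Then $z^*$ is the only member of $\mathcal S$, apart from the immaterial admission decision of a silent user with a full buffer. Put*
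$$\Lambda=\max_{\text{hold states }(h,j)}\ \frac{\mathbb E(Y_{h,j}-h)^2}{2\,(D(h,j)-h)}.\tag{5}$$
*Then $|\mu N^*-\Lambda|\le C$, where $C$ depends only on $N_0$.*

The denominator in (5) measures the expected benefit of waiting. In the next section we determine how small it becomes as the buffer grows.

## V. Games with large buffers

### A. The worst case

**Theorem 4 (Exponential lower bound).** *Let $k\ge3$ be an integer. Let the fading be i.i.d. on $\{0,\frac12,1\}$ with probabilities $(\frac1k,\frac1k,1-\frac2k)$, and let the arrivals be Bernoulli with rate $\frac12-\frac1k$. Take $\mathcal P=\{0,1\}$, $\overline P=\frac12$ and $\overline Q=1$. Then for every $Q\ge1$,*
$$\Big|N^*(Q)-\frac{k}{k-2}\Big(1+\frac k2\Big)^Q\Big|\le C,$$
*where $C$ depends only on $N_0$.*

For $k=3$ the fading is uniform and $N^*=3(5/2)^Q+O(1)$. The next theorem shows that rational data allow nothing worse than exponential growth. It needs neither (3) nor slack constraints.

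**Theorem 5 (Upper bound).** *Suppose that some feasible policy has $l^1>0$. Suppose also that the gains, the powers, the entries of $P$, the numbers $F(0),\dots,F(Q)$, and $\overline P,\overline Q$ are multiples of $1/d$ for an integer $d\ge2$. Put $\Delta=Q(5d^2)^{|\mathcal H|(Q+1)+3}$. Then the set of Nash equilibria is exactly $\mathcal S^N$ whenever*
$$N\ge C\Delta^3d^{2M+2},$$
*where $C$ depends only on $N_0$ and $M$.*

Theorem 4 has $d=2k$. For three fading levels, on-off power and even $d\ge6$, the worst-case threshold is therefore $d^{\Theta(Q)}$ as $Q\to\infty$.

### B. A fixed channel and a growing buffer

The parameters of Theorem 4 are tuned to each other. We now take any i.i.d. fading law with $0\in\mathcal H$ and $|\mathcal H|\ge3$, and Bernoulli arrivals of rate $\alpha$. We assume that some level $h^*\in\mathcal H\cap(0,1)$ satisfies
$$a:=\mathbb P(h>h^*)<\alpha<b:=\mathbb P(h\ge h^*).\tag{6}$$
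This holds for all but finitely many $\alpha\in(\pi(1),1-\pi(0))$. Throughout this subsection the constraints are slack for every $Q$. Define
$$A=\frac{\alpha(1-a)}{(1-\alpha)a},\qquad B=\frac{(1-\alpha)b}{\alpha(1-b)},\qquad \theta=\frac{\ln B}{\ln (AB)},\qquad \rho=A^{-\theta}.$$
Then $A,B>1$ and $\theta,\rho\in(0,1)$.

**Theorem 6 (Rotation formula).** *Assume i.i.d. fading, Bernoulli arrivals, (3), (6) and slack constraints. There are constants $\gamma\in\mathbb R$ and $\tau\in\{0,1\}$, and a sequence $\gamma_Q=\gamma+O(\rho^Q)$, with the following properties. For large $Q$, the policy $\sigma$ transmits at gain $h^*$ exactly when $q\ge\theta Q+\gamma_Q$, and*
$$N^*(Q)\asymp\frac1{\langle\theta Q+\gamma_Q\rangle}+\tau\rho^{-Q}.\tag{7}$$
*If $\mathcal H=\{0,h^*,1\}$, then $\tau=0$ and*
$$(AB)^\gamma=\frac{b(\alpha-a)(1-h^*)}{\alpha(b-\alpha)h^*}.\tag{8}$$

Each extra buffer slot moves the switching point by about $\theta$. The threshold is large when that point lands just above an integer. The value $\tau=1$ records a limiting tie between holding and transmitting near the full buffer, and is specified in Appendix D.

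**Theorem 7 (Growth of the threshold).** *Under the assumptions of Theorem 6, the following hold.*

1. *For a given fading law, $\theta$ is irrational for all but countably many $\alpha$. Whenever it is irrational, $N^*(Q)\ge\kappa Q$ for infinitely many $Q$. If also $\tau=0$, the lower and upper densities of $\{Q:N^*(Q)>n\}$ are both of order $1/n$.*
2. *If the gains, their probabilities and $\alpha$ are rational, exactly one of the following holds:*
   - *(i) $N^*(Q)$ is bounded;*
   - *(ii) $N^*(Q)=O(Q^C)$, and $N^*(Q)\ge\kappa Q$ infinitely often;*
   - *(iii) $N^*(Q)\ge\kappa\rho^{-Q}$ along an infinite arithmetic progression.*
3. *Fix the fading law and any function $f:\mathbb N\to\mathbb N$, and take $\overline P=1$ and $\overline Q=Q$. For a residual set of $\alpha\in(a,b)$, we have $N^*(Q)\ge f(Q)$ infinitely often.*

Part 3 shows that Theorem 5 has no analogue for real data, even if the constant may depend on the channel and the arrival rate. The next theorem shows that in case (ii) the best exponent is an arithmetic quantity.

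**Theorem 8 (Powers of two and three).** *Let $\alpha=\frac12$ and let the constraints be slack. Let $N_1^*$ and $N_2^*$ be the thresholds for i.i.d. fading on $\{0,\frac12,1\}$ with laws $(\frac14,\frac5{12},\frac13)$ and $(\frac13,\frac5{12},\frac14)$ respectively. Then*
$$N_1^*(Q)\asymp\frac1{\langle Q\log_63\rangle},\qquad N_2^*(Q-1)\asymp\frac1{1-\langle Q\log_63\rangle}.$$
*Consequently, if $\omega$ is the irrationality exponent of $\log_23$,*
$$\limsup_{Q\to\infty}\frac{\ln\max(N_1^*(Q),N_2^*(Q))}{\ln Q}=\omega-1.$$

One might hope that the equilibria approach $z^*$ well before $N$ reaches $N^*$. The last theorem excludes this for three levels, in the distance plotted in Figure 1 of [1].

**Theorem 9 (Distance below the threshold).** *In Theorem 6, let $\mathcal H=\{0,h^*,1\}$, $\mathcal P=\{0,1\}$, $\overline P=1$ and $\overline Q=Q$. There are $C,\kappa>0$ such that, for all large $Q$ and all $N\le N^*(Q)-C$, every Nash equilibrium satisfies $\|z_i-z^*\|_2\ge\kappa$ for every user $i$.*

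## VI. Numerical Results

The figures in this section are evaluations of the formulas above. In Theorem 4 with $k=3$, the main term is about $293$ for $Q=5$, about $28{,}610$ for $Q=10$, and about $2.7\times10^8$ for $Q=20$. The mean queue length stays below one packet throughout.

Table I lists the quantity that gives $N_1^*$ in Theorem 8, up to constant factors. The peaks at $31=19+12$ and $137=84+53$ come from $2^{19}\approx3^{12}$ and $2^{84}\approx3^{53}$.

**Table I. Order of the threshold for the first channel of Theorem 8**

| $Q$ | 30 | 31 | 32 | 136 | 137 | 138 |
|---|---|---|---|---|---|---|
| $1/\langle Q\log_63\rangle$ | 2.5 | 132 | 1.6 | 2.6 | 858 | 1.6 |

Cases (i) and (iii) of Theorem 7 also occur. Take uniform fading on $\{0,h^*,1\}$ and $\alpha=\frac12$, so that $A=B=2$. For $h^*=\frac12$, (8) gives $4^\gamma=\frac43$, and $N^*$ is bounded. For $h^*=\frac47$, equations (17) and (19) below give $\gamma_Q\asymp2^{-Q/2}$. Then $N^*$ is bounded for odd $Q$ and of order $2^{Q/2}$ for even $Q$.

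## VII. Conclusions

The number of users needed for the invariant equilibrium can grow exponentially with the buffer, and for fixed rational data it grows no faster. For i.i.d. fading and Bernoulli arrivals under (3), (6) and slack constraints, it follows a rotation of the circle and is typically unbounded. We have not extended this description to Markov fading, batch arrivals or binding constraints.

Our lower bounds concern exact equilibria, as does the IINE. Since $0\le x\,\mathbb EI^{-1}-u(x)\le\frac12\mathbb EI^{-2}$ on $[0,1]$, a user who deviates from $\mathcal S$ gains only $O(s^{-2})$, whatever the buffer size.

## Appendix A. Proof of Theorem 3

The three lemmas used here follow the proof.

*Proof of Theorem 3.* Let $u_t(x)=1-e^{-tx}$. At each hold state, Lemma 2(a) gives
$$\mathbb Eu_t(Y_{h,j})-u_t(h)=t\,(D(h,j)-h)+O(t^2),$$
which is positive for small $t>0$. By Lemma 2(b), $z^*$ maximizes $\mathbb E_zu_t(X)=\sum_{k\ge1}t^kl^k(z)/k!$ for all such $t$. Hence $z^*\in\mathcal S$. Every member of $\mathcal S$ is then also a maximizer, so Lemma 2(c) gives uniqueness.

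Now let $u$ be given by (2), for any policies of the other users. At a hold state write $Y=Y_{h,j}$. Taylor's theorem and the intermediate value theorem give a point $\xi\in[0,1]$ with
$$\mathbb Eu(Y)-u(h)=(D(h,j)-h)\,\mathbb E(I+h)^{-1}-\tfrac12\,\mathbb E(Y-h)^2\;\mathbb E(I+\xi)^{-2}.$$
By Lemma 3, the ratio $\mathbb E(I+h)^{-1}/\mathbb E(I+\xi)^{-2}$ is within some $C_0=C_0(N_0)$ of $s$. Lemma 2(b) now shows that
$$z^*\text{ is a best response if }s\ge\Lambda+C_0,\text{ and is not one if }s<\Lambda-C_0.\tag{9}$$
When the other users play policies in $\mathcal S$, we have $s=N_0+(N-1)\mu$ with $0<\mu\le1$. Therefore $|\mu N^*-\Lambda|\le C_0+N_0+2$. ∎

**Lemma 1.** *We have $D>0$, and the chain of $\sigma$ is irreducible. The walk of Definition 2 stops almost surely, and $\mathbb P(Y_{h,j}=0)>0$.*

*Proof.* Keeping only $w=0$ in (4) gives
$$D(h,j)\ge F(0)P(h,1)D(1,j-1),\qquad D(h,j)\ge F(0)P(h,h')D(h',j).$$
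Induction on $j$ and irreducibility of $P$ give $D>0$. Thus, when $q\ge1$, the policy holds at gain $0$ and transmits at gain $1$.

With a suitable $w\in\{0,1\}$, the queue can stay unchanged in any state, rise at gain $0$ unless it is full, and fall at gain $1$ unless it is empty. This proves irreducibility.

For the walk at position $j$, consider the following arrivals. If $h'=0$, take $w=1$, so that the walk rises or overflows. Otherwise take $w=0$ if $\sigma$ holds at $(h',j)$ and $w=1$ if it transmits there, so that the walk stays at $j$ or overflows. Overflow is thus reachable from each of the finitely many states. ∎

**Lemma 2.** *Let the constraints be slack, and let $u$ be concave and strictly increasing with $u(0)=0$.*

*(a) $\mathbb EY_{h,j}=D(h,j)$.*

*(b) The policy $z^*$ maximizes $\mathbb E_zu(X)$ over $\mathcal Z$ if and only if $\mathbb Eu(Y_{h,j})\ge u(h)$ at every hold state.*

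*(c) If these inequalities are strict and $u$ is strictly concave, the maximizer is unique in the sense of Theorem 3.*

*Proof.* Let $\bar u=\mathbb E_{z^*}u(X)$, and let $V$ solve the Poisson equation of $\sigma$. With $W(h,j)=\mathbb EV(h',\min(j+w,Q))$, this equation reads
$$\bar u+V(h,q)=\begin{cases}u(h)+W(h,q-1)&\text{if }\sigma\text{ transmits at }(h,q),\\ W(h,q)&\text{otherwise.}\end{cases}\tag{10}$$
Put $D_u(h,j)=W(h,j)-W(h,j-1)$. Then
$$D_u(h,j)=\mathbb E\big[1_{\{j'\le Q\}}\big(V(h',j')-V(h',j'-1)\big)\big].$$
The policy $\sigma$ is monotone in $q$. By (10), the difference of $V$ therefore equals $D_u(h',j')$, $D_u(h',j'-1)$ or $u(h')$ in cases 2, 3 and 4 of Definition 2 respectively. These are the first-step equations of a walk that stops almost surely, so $D_u(h,j)=\mathbb Eu(Y_{h,j})$.

For $u(x)=x$, equation (4) says that $D$ solves the same equations. This proves (a). Since $D>0$, it follows that $D_u>0$ and that $V$ is strictly increasing in $q$.

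Define the *advantage* of a state-action pair as $u(X)+\mathbb EV(\text{next state})-V(h,q)-\bar u$. The balance equations give
$$\mathbb E_zu(X)-\bar u=\mathbb E_z[\text{advantage}]\tag{11}$$
for every occupation measure $z$.

The actions of $\sigma$ have advantage zero. The advantage does not decrease if we replace rejection by admission, a positive power by $1$, or transmission from an empty queue by silence. It remains to consider reversing the transmission decision at $(h,j)$ with $j\ge1$. This has advantage
$$u(h)-\mathbb Eu(Y_{h,j})\ \text{ at a hold state},\qquad \mathbb Eu(Y_{h,j})-u(h)\ \text{ otherwise}.\tag{12}$$
The second expression is at most $u(D(h,j))-u(h)\le0$ by Jensen's inequality. This proves sufficiency in (b).

Suppose instead that the first expression is positive at some hold state. Transmitting there with probability $\frac12$ keeps the chain irreducible, so by (11) it gives a strictly better occupation measure $z'$. By slackness, $(1-t)z^*+tz'$ is feasible for small $t>0$. This proves necessity.

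For (c), $Y_{h,j}$ is not constant by Lemma 1, so Jensen's inequality is strict. All reversals then have negative advantage. Since $u$ and $V$ are strictly increasing, so does every other departure from $\sigma$, except rejection by a silent user at $q=Q$. Equation (11) and irreducibility finish the proof. ∎

**Lemma 3.** *For $k\ge1$, for $x,y\in[0,1]$ and for any policies of the other users,*
$$\left|\frac{\mathbb E(I+x)^{-k}}{\mathbb E(I+y)^{-k-1}}-s\right|\le C(k,N_0).$$

*Proof.* This sharpens Lemma 1 of [1]. Put $Z=I+x$ and $\zeta=s+x$. Then $\operatorname{Var}Z\le\zeta$, and Chernoff's bound gives $\mathbb P(Z<\zeta/2)\le e^{-\zeta/8}$. For $Z\ge\zeta/2$,
$$Z^{-k}\le\zeta^{-k}-k\zeta^{-k-1}(Z-\zeta)+\tfrac{k(k+1)}2(2/\zeta)^{k+2}(Z-\zeta)^2.$$
For $Z<\zeta/2$, the right side is positive and $Z^{-k}\le N_0^{-k}$. Taking expectations, and using Jensen's inequality for the lower bound, we get
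$$\zeta^{-k}\le\mathbb EZ^{-k}\le\zeta^{-k}(1+C/\zeta).$$
Apply this to the numerator and the denominator. Since $s\ge N_0$, their ratio is $s(1+O(1/s))$. ∎

## Appendix B. Proof of Theorem 4

For i.i.d. fading, $D(h,j)$ and the law of $Y_{h,j}$ do not depend on $h$, and we write $D_j$ and $Y_j$. Put $\psi(v)=\mathbb E(h-v)^+$. On $[0,1]$, the function $\psi$ is strictly decreasing and $v+\psi(v)$ is strictly increasing.

**Lemma 4.** *For i.i.d. fading and Bernoulli arrivals of rate $\alpha\in(0,1)$, the vector $(\mu,D_1,\dots,D_Q)$ is the unique solution in $[0,1]^{Q+1}$ of*
$$\alpha\big(D_j+\psi(D_j)\big)+(1-\alpha)\psi(D_{j-1})=\mu\quad(1\le j\le Q),\qquad D_0=1,\qquad\psi(D_Q)=\mu.\tag{13}$$
*It depends continuously on $\alpha$.*

*Proof.* Let $K_j=\mathbb E\operatorname{med}(D_j,h,D_{j-1})=D_j+\psi(D_j)-\psi(D_{j-1})$ and $K_{Q+1}=0$. Equation (4) becomes $D_j=(1-\alpha)K_j+\alpha K_{j+1}$, which is equivalent to
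$$\alpha K_{j+1}+\psi(D_j)=\alpha K_j+\psi(D_{j-1}).$$
Both sides therefore equal $\psi(D_Q)$ for every $j$. Averaging (10) over $h$, with $q=Q$ and $u(x)=x$, gives $\psi(D_Q)=\mu$. This proves (13).

Given $\mu$, the recursion determines $D_1,\dots,D_Q$, and each is strictly increasing in $\mu$. So $\psi(D_Q)=\mu$ holds for at most one $\mu$. Continuity follows from uniqueness and compactness. ∎

*Proof of Theorem 4.* Here $\pi(1)=2\alpha$, so $\psi(v)=2\alpha(1-v)$ on $[\frac12,1]$. Put
$$\lambda=\frac{2-2\alpha}{1-2\alpha}=1+\frac k2,\qquad t=\frac1{2\lambda^Q-1}\le\frac14.$$
Substitution shows that (13) is solved by
$$D_j=1-t(\lambda^j-1),\qquad\mu=\alpha(1-t).$$
In particular $D_j\ge D_Q=(1+t)/2>\frac12$, so $\sigma$ transmits only at gain $1$.

The mean power is at most $\alpha<\frac12$. The queue is a birth-death chain whose stationary law satisfies $\nu_1/\nu_0=1/(2-2\alpha)$ and $\nu_{j+1}/\nu_j=1/\lambda$ for $j\ge1$. The law on all nonnegative integers with these ratios has mean $1-\alpha$, and conditioning on $q\le Q$ lowers the mean. Hence both constraints are slack.

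Since $Y_j\in\{0,1\}$, the ratio in (5) is $\frac12$ at gain $0$ and $1/(8D_j-4)$ at gain $\frac12$. Thus $\Lambda=1/(4t)$, and
$$\frac\Lambda\mu=\frac1{4\alpha t(1-t)}=\frac{\lambda^Q}{2\alpha}+\frac t{4\alpha(1-t)}.$$
We have $1/(2\alpha)=k/(k-2)$ and $\mu\ge\frac18$, so Theorem 3 gives the claim. ∎

## Appendix C. Proof of Theorem 5

Write $\mathcal Z$ in standard form with two slack variables, and multiply each of its $|\mathcal H|(Q+1)+3$ equations by $d^2$. The resulting system is integral. After dividing the queue row by $Q$, every column has $\ell_1$ norm at most $5d^2$. By Hadamard's inequality and Cramer's rule, the coordinates of each vertex have a common denominator at most $\Delta$.

Let $z\in\mathcal S$ and $z'\notin\mathcal S$ be vertices, and let $k\le M$ be the first index with $l^k(z)\ne l^k(z')$. The values of $X$ are multiples of $d^{-2}$, so
$$l^k(z)-l^k(z')\ge\delta:=\Delta^{-2}d^{-2M}.$$
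Expand (2) to order $k$ at $x=0$. On $[0,1]$ the remainder has constant sign and absolute value at most $\mathbb EI^{-k-1}/(k+1)$. Hence
$$\mathbb E_zu(X)-\mathbb E_{z'}u(X)\ge\frac\delta k\,\mathbb EI^{-k}-\frac1{k+1}\,\mathbb EI^{-k-1}.$$
By Lemma 3, this is positive once $s\ge1/\delta+C$. At such loads the set of best responses is exactly $\mathcal S$.

Some feasible policy has a positive payoff against all opponents. Thus every best response, and every member of $\mathcal S$, is a convex combination of vertices with $l^1>0$. It therefore has $l^1\ge1/(\Delta d^2)$. In any equilibrium, and in any profile from $\mathcal S^N$, each user sees a load of at least $(N-1)/(\Delta d^2)$. This exceeds $1/\delta+C$ for the stated values of $N$. ∎

## Appendix D. Proof of Theorem 6

Let $G(v)=\alpha v+\psi(v)$. By (6), $G(v)-G(h^*)\ge\kappa|v-h^*|$ on $[0,1]$. Put
$$e_j=D_j-h^*,\qquad\epsilon=G(h^*)-\mu.$$

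*Step 1: most $D_j$ are near $h^*$.* Under $z^*$,
$$\mu=\mathbb E[(h-h^*)1_{\{p>0\}}]+h^*\mathbb P(p>0)<\psi(h^*)+\alpha h^*.$$
Here we used that the transmission rate is at most $\alpha$ and that the state $(1,0)$ has positive probability. Hence $\epsilon>0$.

By (13), $G(D_j)-\mu=(1-\alpha)(\psi(D_j)-\psi(D_{j-1}))$. Summing over $j$ gives
$$Q\epsilon+\kappa\sum_{j=1}^Q|e_j|\le1.$$
So $\epsilon\to0$ and $\mu\to G(h^*)>0$. Let $\eta$ be half the distance from $h^*$ to the nearest other level. Since $e_j$ is nonincreasing, there is an integer $J$, independent of $Q$, such that $|e_j|<\eta$ for $J\le j\le Q-J$.

*Step 2: the two ends of the buffer.* Extend $\psi$ from $[0,1]$ to $\mathbb R$ using its first and last slopes. Solving (13) forward from $D_0$ and backward from $D_Q$ gives
$$D_j=f_j(\epsilon),\qquad D_{Q-n}=g_n(\epsilon).$$
The functions $f_j$ and $g_n$ do not depend on $Q$. They are continuous and piecewise linear, with finitely many pieces. Each $f_j$ is nonincreasing and each $g_n$ is strictly increasing.

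At $\epsilon=0$, the map $D_{j-1}\mapsto D_j$ is strictly increasing and fixes $h^*$. We have $f_0=1>h^*$. We also have $0<g_0(0)<h^*$, because $\psi(h^*)<G(h^*)<\psi(0)$. Letting $Q\to\infty$ in $D_{Q-n}\ge D_Q$ gives $g_n(0)\ge g_0(0)$. Therefore
$$0<g_n(0)<h^*<f_j(0)\qquad\text{for all }j,n\ge0.\tag{14}$$
Set $\tau=1$ if $g_n(0)\in\mathcal H$ for some $0\le n<J$, and $\tau=0$ otherwise.

*Step 3: the switching point.* Let $m$ be the last index with $e_m>0$. By (14), both $m$ and $Q-m$ tend to infinity. Put $t_j=a$ for $j\le m$ and $t_j=b$ for $j>m$. For $J\le j\le Q-J$ we have $\psi(D_j)=\psi(h^*)-t_je_j$, so (13) becomes
$$\alpha(1-t_j)e_j=(1-\alpha)t_{j-1}e_{j-1}-\epsilon,\qquad J<j\le Q-J.\tag{15}$$
Solving on each side of $m$ gives
$$\epsilon+(\alpha-a)e_j=LA^{-j}\quad(J\le j\le m),\qquad \epsilon-(b-\alpha)e_j=RB^{j-Q}\quad(m<j\le Q-J),$$
where $L$ and $R$ are defined by the cases $j=J$ and $j=Q-J$. By Step 2, for large $Q$,
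$$L=L_0+L_1\epsilon,\qquad R=R_0+R_1\epsilon,\tag{16}$$
with coefficients independent of $Q$ and with $L_0,R_0>0$.

At $j=m+1$, equation (15) is the right-hand recursion with $e_m$ replaced by $ae_m/b$. It is also the left-hand recursion with $e_{m+1}$ replaced by $(1-b)e_{m+1}/(1-a)$. Thus
$$\begin{aligned}
LA^{-m}&=\epsilon+(\alpha-a)e_m,& RB^{m-Q}&=\epsilon-(b-\alpha)\tfrac abe_m,\\
LA^{-m-1}&=\epsilon+(\alpha-a)\tfrac{1-b}{1-a}e_{m+1},& RB^{m+1-Q}&=\epsilon-(b-\alpha)e_{m+1}.
\end{aligned}$$
Since $e_m>0\ge e_{m+1}$, we obtain
$$RB^{m-Q}<\epsilon<LA^{-m},\qquad LA^{-m-1}\le\epsilon\le RB^{m+1-Q}.$$

Define $\gamma_Q=\log_{AB}(L/R)$ and $\gamma=\log_{AB}(L_0/R_0)$. Then $LA^{-j}/(RB^{j-Q})=(AB)^{\theta Q+\gamma_Q-j}$, so the inequalities give $m<\theta Q+\gamma_Q\le m+1$. This is the stated transmission rule. They also give
$$\epsilon\asymp A^{-m}\asymp B^{m-Q}\asymp\rho^Q,\tag{17}$$
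and hence $\gamma_Q=\gamma+O(\rho^Q)$.

Write $\phi=\langle\theta Q+\gamma_Q\rangle$. Subtracting the two identities for $e_m$ gives
$$\frac{\alpha(b-a)}b\,e_m=RB^{m-Q}\big((AB)^\phi-1\big),\qquad\text{so}\qquad e_m\asymp\rho^Q\phi.\tag{18}$$

*Step 4: the risk in waiting.* Let $\beta_j=\mathbb P(Y_j<h^*)$. We show that $\beta_j\le C\rho^Q$ for all $1\le j\le m$, and that $\beta_m\ge\kappa\rho^Q$.

The walk moves by at most one position per step. It can stop with a value below $h^*$ only from a position at least $Q-J$. At positions $m+2,\dots,Q-J-1$ it cannot stop. There it moves up with probability $\alpha(1-b)$ and down with probability $(1-\alpha)b$. By the gambler's ruin formula, a walk at $m+2$ reaches $Q-J$ before $m+1$ with probability
$$\frac{B-1}{B^{Q-J-m-1}-1}\asymp\rho^Q.$$

At each visit to $m+1$, the walk stops with probability at least $(1-\alpha)\pi(h^*)$. The expected number of steps from $m+1$ to $m+2$ is therefore bounded, which gives the upper bound.

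For the lower bound, start at $m$ and take two steps with $(w,h')=(1,0)$. Then reach $Q-J$ before $m+1$, and take $J+1$ further steps with $(w,h')=(1,0)$. This event ends in overflow and has probability at least $\kappa\rho^Q$.

*Step 5: the maximum in (5).* We group the hold states $(h,j)$ by their gain.

If $h=h^*$, then $j\le m$. Since $Y_j$ takes values in the fixed finite set $\mathcal H$,
$$\mathbb E(Y_j-h^*)^2\asymp\mathbb E|Y_j-h^*|=e_j+2\,\mathbb E(h^*-Y_j)^+\asymp e_j+\beta_j,$$
uniformly in $j$. The ratio in (5) thus has order $1+\beta_j/e_j$. By $e_j\ge e_m$, Step 4 and (18), its maximum over $j\le m$ has order $1/\phi$.

If $h>h^*$, then $j<J$ and $h<f_j(\epsilon)\le f_j(0)$. So $D_j-h$ tends to the positive number $f_j(0)-h$, and these finitely many ratios are bounded.

If $h<h^*$ and $j\le Q-J$, then $D_j-h\ge\eta$ and the ratio is bounded.

Finally, let $h<h^*$ and $j=Q-n$ with $n<J$. If $g_n(0)>h$, the ratio is bounded. If $g_n(0)<h$, the pair is not a hold state for large $Q$. If $g_n(0)=h$, it is a hold state with $D_j-h\asymp\epsilon$. In that case $h>0$ by (14), and
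$$\mathbb E(Y_j-h)^2\ge h^2\,\mathbb P(Y_j=0)\ge h^2(\alpha\pi(0))^{n+1}.$$
The ratio then has order $\rho^{-Q}$.

Altogether $\Lambda\asymp1/\phi+\tau\rho^{-Q}$. Since $\mu$ is bounded below and $N^*\ge1$, Theorem 3 gives $N^*\asymp1+\Lambda$. This proves (7).

*Three levels.* If $\mathcal H=\{0,h^*,1\}$, then $\tau=0$ by (14). Equation (15) now holds for all $1\le j\le Q$, with $e_0=1-h^*$ and $be_Q=\epsilon-\alpha h^*$. Hence
$$L=(\alpha-a)(1-h^*)+\epsilon,\qquad R=\frac\alpha b\big((b-\alpha)h^*+\epsilon\big),\tag{19}$$
which gives (8). ∎

## Appendix E. Proof of Theorem 7 and Theorem 8

We use the following case of Baker's theorem [12, Ch. 3]. For positive rationals $r_1,r_2,r_3$ there is a constant $C$ with this property: if $H\ge2$ and $n_1,n_2,n_3$ are integers with $|n_i|\le H$, then $\sum_in_i\ln r_i$ is either zero or at least $H^{-C}$ in absolute value.

*Proof of Theorem 7, part 1.* On each interval $(a,b)$, the number $A$ increases with $\alpha$ and $B$ decreases. So $\theta$ is strictly decreasing, and it is rational for only countably many $\alpha$.

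If $\theta$ is irrational, infinitely many reduced fractions $k/n$ satisfy $|\theta-k/n|<n^{-2}$. As $Q$ runs through $n+1,\dots,2n$, the number $kQ/n$ runs through all multiples of $1/n$ modulo one. Choose $Q$ with $kQ/n+\gamma\in[4/n,5/n)$ modulo one. For large $n$ we have $|\gamma_Q-\gamma|<1/n$, so $\langle\theta Q+\gamma_Q\rangle\in(1/n,8/n)$. Now (7) gives $N^*(Q)\ge\kappa Q$.

By Weyl's equidistribution theorem and $\gamma_Q\to\gamma$, the sequence $\langle\theta Q+\gamma_Q\rangle$ is equidistributed in $(0,1]$. The density statement follows from (7).

*Part 2.* The three cases exclude one another. If $\tau=1$, then (iii) holds, so assume $\tau=0$.

Suppose that $\theta$ is irrational. The numbers $A,B,L_0,R_0$ are rational, since the maps of Step 2 have rational coefficients. For the integer $k$ nearest to $\theta Q+\gamma$,
$$(\theta Q+\gamma-k)\ln (AB)=\ln(L_0/R_0)+(Q-k)\ln B-k\ln A.$$
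This vanishes for at most one $Q$. Baker's theorem therefore gives
$$\|\theta Q+\gamma\|\ge Q^{-C}\quad\text{for large }Q.\tag{20}$$
Since $\gamma_Q-\gamma$ is exponentially small, (7) and part 1 give (ii).

Suppose that $\theta$ is rational. Then $\theta Q+\gamma$ is periodic modulo one, and $N^*$ is bounded on the residue classes where it is not an integer. On a class where it is an integer, we use (16). If $L_1/L_0>R_1/R_0$, then $\langle\theta Q+\gamma_Q\rangle\asymp\epsilon\asymp\rho^Q$ on that class, which gives (iii). Otherwise $\gamma_Q\le\gamma$ for large $Q$, so $\langle\theta Q+\gamma_Q\rangle\to1$ on that class. Thus either (i) or (iii) holds.

*Part 3.* Let $U_n$ be the interior of the set of $\alpha\in(a,b)$ for which $N^*(Q)\ge f(Q)$ for some $Q\ge n$. By Baire's theorem it suffices to show that each $U_n$ is dense.

Take $\alpha_1<\alpha_2$ in $(a,b)$. Since $\theta(\alpha_1)>\theta(\alpha_2)$, there is $Q\ge n$ for which $m(\alpha_1)>m(\alpha_2)$. Put $j=m(\alpha_1)$. By Lemma 4, $e_j$ is continuous in $\alpha$, and $e_j(\alpha_1)>0\ge e_j(\alpha_2)$. For every $\delta>0$, there is thus an open subinterval of $(\alpha_1,\alpha_2)$ on which $0<e_j<\delta$.

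On that subinterval $\mathbb P(Y_j=0)\ge(\alpha_1\pi(0))^Q$, so Theorem 3 gives
$$N^*(Q)\ge\Lambda-C\ge\frac{(h^*)^2(\alpha_1\pi(0))^Q}{2\delta}-C.$$
This exceeds $f(Q)$ for small $\delta$. ∎

*Proof of Theorem 8.* The first law has $(a,b)=(\frac13,\frac34)$ and $(A,B)=(2,3)$. So $\theta=\log_63$, and (8) gives $\gamma=0$. The second law has $(a,b)=(\frac14,\frac23)$ and $(A,B)=(3,2)$. So $\theta=\gamma=\log_62$, and $\theta(Q-1)+\gamma=Q-Q\log_63$.

By (20), we may replace $\gamma_Q$ by $\gamma$ in (7). This gives both estimates, and hence
$$N_1^*(Q)+N_2^*(Q-1)\asymp\frac1{\|Q\log_63\|}.$$
The irrationality exponent of $\xi$ is $1+\limsup_Q\ln(1/\|Q\xi\|)/\ln Q$. It is unchanged by the map $\xi\mapsto\xi/(1+\xi)$, which takes $\log_23$ to $\log_63$. ∎

## Appendix F. Proof of Theorem 9

Fix an equilibrium and a user $i$, with $u$ as in (2). No policy has mean received power above $\mu$, so the load is at most $N_0+(N-1)\mu$. Since $\mu$ is bounded below, Theorem 3 shows that this is less than $\Lambda-C_0$ when $N\le N^*-C$ and $C$ is large. By (9), $z^*$ is not a best response of user $i$.

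Apply Section IV to the gains $\tilde h=u(h)/u(1)$ with the linear utility, and call the resulting thresholds $\tilde D_j$. By (12), all advantages in this problem are nonpositive. By (11), the best responses of user $i$ are exactly the policies supported on pairs of advantage zero.

Consider the two state-action pairs that $\sigma$ uses at $(h^*,m)$ and $(h^*,m+1)$. It holds at the first state and transmits at the second. If $z_i$ gave positive mass to both pairs, then $\tilde D_m\ge\tilde h^*\ge\tilde D_{m+1}$. Since $\tilde D_j$ is nonincreasing and the only other gains are $0$ and $1$, every action of $\sigma$ would have advantage zero. Then $z^*$ would be a best response, a contradiction. So $z_i$ vanishes on one of the two pairs.

Under $z^*$ these pairs have masses $\pi(h^*)\nu_m$ and $\pi(h^*)\nu_{m+1}$, where $\nu$ is the stationary queue law. The ratio $\nu_{j+1}/\nu_j$ equals $A$ for $1\le j<m$ and $1/B$ for $m<j<Q$. At $j=0$ and $j=m$ it is a positive constant. Thus $\nu$ decays geometrically on both sides of $m$, and both masses are bounded below independently of $Q$. ∎
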